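\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\WMMS}{\mathsf{WMMS}}
\newcommand{\Halving}{\mathsf{Halving}}
\newcommand{\ExpMenu}{\mathsf{ExpMenu}}
\newcommand{\Chain}{\mathsf{Chain}}
\newcommand{\one}{\mathbf{1}}

\title{Truthful Weighted Maxmin Share Allocation of Indivisible Chores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the allocation of indivisible chores to $n$ agents who have public, asymmetric shares and private, additive costs.
We show that a constant approximation to the weighted maxmin share (WMMS) is compatible with truthfulness in expectation.
Our first mechanism uses only rankings and gives each agent at most $4$ times her WMMS in every outcome.
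Our second gives her at most $e\approx 2.718$ times her WMMS in expectation, and at most $2e$ times her WMMS in every outcome.
Both run in polynomial time.
The constant $e$ is a sharp threshold, with or without incentives.
For fixed $0<\epsilon\le 1/5$, if the ratio in expectation must be $e-\epsilon$, then the best ratio that can be guaranteed in every outcome grows as $n^{\Theta(\epsilon^{3/2})}$. A mechanism that is truthful in expectation achieves a bound of this form.
\end{abstract}

\section{Introduction}

We consider how to divide indivisible chores among agents who are responsible for different shares of the work.
The fairness concept we use is the weighted maxmin share (WMMS).
An agent imagines dividing the chores so that, in her own eyes, the loads are as close as possible to being proportional to the shares.
Her WMMS is her share multiplied by the largest load per unit of share in this division.
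The concept was defined for goods by Farhadi et al.~\cite{FHG} and carried over to chores by Aziz, Chan and Li~\cite{ACL}.

Aziz, Chan and Li showed that an exact WMMS allocation may not exist, and that several natural picking procedures can be arbitrarily unfair.
Constant approximations have since been found~\cite{LWX,SS,NER}.
In particular, Nguyen, Elbassioni and Rothe~\cite{NER} showed that ratio $4.12424$ is achievable and that no ratio below $e$ is.

These algorithms take the true costs as input.
However, the cost of a chore is usually known only to the agent who would perform it, and she may misreport it to lighten her load.
For WMMS there is a specific tension between fairness and incentives.
An agent with a small share must be protected from every chore that she finds very costly.
Yet she must gain nothing by claiming such protection, and the agents with larger shares must not be overloaded by the chores that she avoids.

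Lotteries are a standard way to obtain truthfulness.
A lottery can be judged by the expected costs (\emph{ex ante}) and by the costs in its worst outcome (\emph{ex post}).
This leads to our question.
\emph{When shares are asymmetric and costs are private, what ex-ante and ex-post approximations to WMMS can a truthful mechanism guarantee, and how much is lost by insisting on truthfulness?}

\subsection*{Contributions}

Throughout, costs are additive, shares are public, and truthful means truthful in expectation.
Table~\ref{tab:results} summarizes the results.

We first prove a lower bound that ignores incentives.
If the ex-post ratio must be $n^{o(1)}$, then no constant ex-ante ratio below $e$ can be guaranteed.

We then give two polynomial-time truthful mechanisms.
To our knowledge, they are the first with a constant ex-post WMMS guarantee for arbitrary shares.
The mechanism $\Halving$ needs only rankings and has ex-post ratio $4$, which is below the ratio obtained in~\cite{NER} from known costs.
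Our main mechanism, $\ExpMenu$, has ex-post ratio $2e$ and the optimal ex-ante ratio $e$.
Thus, among rules with a bounded ex-post ratio, truthfulness does not worsen the best ex-ante constant.
Both are picking procedures in which every agent moves once, and neither computes a WMMS value.

Finally, we determine what happens just below $e$.
For fixed $0<\epsilon\le1/5$, the best ex-post ratio compatible with ex-ante ratio $e-\epsilon$ is $n^{\Theta(\epsilon^{3/2})}$, both for arbitrary lotteries and for truthful mechanisms.

We do not determine the best ex-post constant, and we do not claim that $4$ or $2e$ is optimal.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
 & Reports & Ex-ante ratio & Ex-post ratio\\
\midrule
Any lottery (Theorem~\ref{thm:lower}) & -- & $\ge e-53k^{-2/3}$ & whenever $\le\lfloor n^{1/k}\rfloor/(3k^2)$\\
$\Halving$ (Theorem~\ref{thm:halving}) & rankings & $4$ & $4$\\
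$\ExpMenu$ (Theorem~\ref{thm:main}) & costs & $e$ & $2e$\\
$\Chain_k$ (Theorem~\ref{thm:chain}) & rankings & $e-\frac15k^{-2/3}$ & $160k^{2/3}n^{1/k}$\\
\bottomrule
\end{tabular}
\caption{Worst-case WMMS ratios. Here $k$ is a positive integer, and the first row needs $k\ge4$ and $n\ge3^k$.}
\label{tab:results}
\end{table}

\section{Related Work}

For chores with known costs, the ratio $n$ of~\cite{ACL} was improved to $O(\log n)$ by Wang, Li and Lu~\cite{WLL}.
Their algorithm keeps the costliest chores away from agents with small shares, and we use this idea as well.
Li, Wang and Xing~\cite{LWX} obtained ratio $12$ and a lower bound of $2$.
Seddighin and Seddighin~\cite{SS} independently obtained ratio $20$.

The closest work is that of Nguyen, Elbassioni and Rothe~\cite{NER}, who analyze an assignment linear program through its dual.
Their Theorem~4.8, with $\rho=e$ and $r\downarrow e$, gives a fractional allocation in which each agent's load, and each chore she shares in, costs at most $e$ times her WMMS.
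So the \emph{existence} of a lottery with ratios $e$ and $2e$ follows from their work and standard rounding.
What is new in Theorem~\ref{thm:main} is that these ratios can be reached truthfully. Our proof is direct and does not use their result.
Our lower bound uses geometrically growing levels of agents and chores, as do those in~\cite{LWX,NER}.
We extend this approach to lotteries with polynomially large ex-post ratio, and we choose the costs so as to obtain the tight exponent $3/2$.

Truthful approximation of the maxmin share has been studied for symmetric agents.
Aziz, Li and Wu~\cite{ALW} give ordinal mechanisms for chores, one of which lets agents decline their costliest chores.
Truthfulness in expectation with ex-post guarantees is studied for chores in~\cite{LTWZ} and for goods in~\cite{BFM,MTW}.
Simultaneous ex-ante and ex-post guarantees are known as best-of-both-worlds fairness~\cite{AFSV}.
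Feige and Huang~\cite{FH} study picking sequences for asymmetric agents under other benchmarks. Unlike WMMS, those benchmarks allow any single chore to go to any agent.

We round fractional allocations by the method of Shmoys and Tardos~\cite{ST}, in the lottery form of Budish et al.~\cite{BCKM}.
The constants $4$ and $e$ are also the optimal deterministic and randomized ratios for online bidding~\cite{CKNY}, and doubling strategies for that problem guided our constructions.

\section{Preliminaries}

\subsection{Setting}

There is a set $N=\{1,\dots,n\}$ of $n\ge2$ agents and a set $M=\{1,\dots,m\}$ of chores.
The shares satisfy $s_1\ge\dots\ge s_n>0$ and sum to $1$.
We put $s_k=0$ for $k>n$ and write $S_k=s_1+\dots+s_k$, with $S_0=0$.
Agent $i$ has cost $c_{ij}\ge0$ for chore $j$, and $c_i(X)=\sum_{j\in X}c_{ij}$.
An allocation is a partition $\langle X_1,\dots,X_n\rangle$ of $M$, and $\Pi(M)$ is the set of allocations.

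A \emph{fractional bundle} is a vector $y\in[0,1]^M$.
Its \emph{mass} is $|y|=\sum_jy_j$, and its cost to agent $i$ is $c_i\cdot y$.
Its coordinates in nonincreasing order are $y_{(1)},\dots,y_{(m)}$.
Vectors are compared coordinatewise.
A \emph{fractional allocation} is a tuple of fractional bundles with $\sum_ix_i=\one$.
An agent's \emph{costliest $d$ units} of $y$ are obtained by collecting mass from $y$, in nonincreasing order of her cost, until mass $\min\{d,|y|\}$ has been collected.

\subsection{WMMS Fairness}

\begin{definition}[Weighted maxmin share]
For agent $i$, let
\[
R_i=\min_{X\in\Pi(M)}\max_{k\in N}\frac{c_i(X_k)}{s_k}
\qquad\text{and}\qquad \WMMS_i=s_iR_i .
\]
A lottery over allocations is \emph{ex-ante $\beta$-WMMS} if $\mathbb{E}[c_i(X_i)]\le\beta\,\WMMS_i$ for all $i$.
It is \emph{ex-post $\alpha$-WMMS} if $c_i(X_i)\le\alpha\,\WMMS_i$ for all $i$ and every allocation in its support.
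\end{definition}

Scaling all shares by a common factor does not change $\WMMS_i$.
Our mechanisms use the definition only through the following bounds.

\begin{lemma}\label{lem:cost}
Let $i\in N$, let $y\in[0,1]^M$, and let $k\ge0$ be an integer.
\begin{enumerate}
\item[(a)] If $|y|\le k$, then $c_i\cdot y\le R_iS_k$. In particular, $c_{ij}\le R_is_1$ for all $j$, and $c_i(M)\le R_i$.
\item[(b)] In all cases, $c_i\cdot y\le R_i(S_k+s_{k+1}|y|)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a partition attaining $R_i$.
A set of at most $k$ chores meets at most $k$ of its bundles, so it costs at most $R_iS_k$.
If $|y|\le k$, then $y$ is a convex combination of indicator vectors of such sets, which gives (a).
For (b), the first $k$ bundles cost at most $R_iS_k$ in total, and every other chore costs at most $R_is_{k+1}$.
\end{proof}

\subsection{Truthfulness and Rounding}

A \emph{mechanism} maps the shares and the reported costs to a lottery.
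It is \emph{truthful in expectation} if no agent can lower her true expected cost by misreporting, whatever the others report.
It is \emph{ordinal} if each agent reports only a ranking of the chores. In that case any ranking consistent with her costs counts as a truthful report.

\paragraph{Example}
Giving every chore to agent $i$ with probability $s_i$ is truthful and ex-ante $1$-WMMS, but it has no ex-post guarantee.
Take shares $(1-\epsilon,\epsilon)$ and a single chore of cost $1$.
Then $\WMMS_2=\epsilon/(1-\epsilon)$, and agent~2 sometimes receives the chore.

\medskip
Our mechanisms build a fractional allocation and then apply the following known lemma~\cite{ST,BCKM}, whose proof is recalled in the appendix.

\begin{lemma}\label{lem:round}
Given a fractional allocation $x$ and the agents' rankings, one can compute in polynomial time a lottery in which agent $i$ receives chore $j$ with probability $x_{ij}$, and in which every outcome satisfies
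\[
c_i(X_i)\le c_i\cdot x_i+\max\{c_{ij}:x_{ij}>0\}\qquad\text{for all } i\in N.
\]
The maximum of the empty set is taken to be $0$.
\end{lemma}

Call a mechanism \emph{serial} if it has the following form.
The agents move in the order $n,n-1,\dots,1$.
Agent $i$ faces a menu of fractional bundles that depends only on the shares and the reports of agents $i+1,\dots,n$.
She receives a bundle $x_i$ that is cheapest in this menu according to her report.
The bundles form a fractional allocation, which is rounded by Lemma~\ref{lem:round}.

\begin{lemma}\label{lem:serial}
A serial mechanism is truthful in expectation.
Moreover, no coalition can misreport so that all its members strictly lower their expected costs.
\end{lemma}

\begin{proof}
The expected cost of agent $i$ is $c_i\cdot x_i$, whatever rankings are used in the rounding.
The member of a coalition who moves first faces the same menu whether or not the coalition misreports.
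A truthful report already gives her a cheapest bundle in it.
\end{proof}

\section{A Lower Bound for Lotteries}

The example shows that ex-ante fairness alone is easy.
We now show that even a weak ex-post requirement pushes the ex-ante ratio close to $e$.

\begin{theorem}\label{thm:lower}
Let $k\ge4$, $Q\ge3$ and $n\ge Q^k$ be integers.
There is an instance with $n$ agents in which every lottery that is ex-post $\frac{Q}{3k^2}$-WMMS and ex-ante $\beta$-WMMS has $\beta\ge e-53k^{-2/3}$.
\end{theorem}

The instance has $k$ levels of agents and chores.
The ex-post requirement prevents agents from taking chores of earlier levels.
On all other chores, their costs are proportional to common prices.
We let the prices rise and fall slowly across the levels, using the following estimate, which is proved in the appendix.

\begin{lemma}\label{lem:sine}
Let $\delta>0$ and $p(v)=\sin^2(v\sqrt\delta)$. For all $v\in\mathbb{R}$ and $y\ge0$,
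\[
\int_v^{v+y}p(u)\,du\le e^{y-1}\bigl(p(v+\tfrac12)+2\delta\bigr).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use unnormalized shares.
Let $\delta=(\pi/k)^{2/3}<1$, so that $k\delta=\pi/\sqrt\delta$ is the period of $p$.
Let $q=\lceil2/\delta^2\rceil\le3/\delta^2$.
Put $U_0=0$ and $U_g=e^{g\delta}$ for $1\le g\le k$.

\emph{The instance.}
Level $g$ has $Q^{g-1}$ agents, each with share $a_g=(U_g-U_{g-1})/Q^{g-1}$.
Note that $a_{g-1}/a_g\ge Q/e>1$.
Level $g$ also has $qQ^{g-1}$ chores of equal price, whose prices sum to $\int_{(g-1)\delta}^{g\delta}p(u)\,du>0$.
The total price of all chores is $k\delta/2$.
Define
\[
p_g=p\bigl((g-1)\delta+\tfrac12\bigr)+2\delta
\qquad\text{and}\qquad
\mu_g=e^{\delta-1}p_g/U_g .
\]
For an agent of level $g$, a chore of level $h\ge g$ costs its price divided by $\mu_g$, and a chore of level $h<g$ costs $\delta a_h/q$.

\emph{An agent of level $g$ has WMMS at most $(1+2\delta)a_g$.}
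By Lemma~\ref{lem:sine}, the chores of levels $g,\dots,h$ together cost her at most $e^{(h-g+1)\delta-1}p_g/\mu_g=U_h$.
Since $U_h-U_{h-1}\ge\delta U_h/2$, a single chore of level $h\ge g$ costs at most $U_h/(qQ^{h-1})\le\delta a_h$.

Order the bundles by nonincreasing share, and go through the chores of levels $g,\dots,k$ in order of level.
Put each chore into the first bundle whose cost is still below its share.
When a chore of level $h$ is placed, the cost placed so far is less than $U_h$, so it enters a bundle of level at most $h$.
Hence every bundle ends with cost at most $1+\delta$ times its share.
Finally, for each $h<g$, add $q$ chores of level $h$ to every bundle of level $h$.
This adds $\delta$ times the share and proves the claim.

\emph{Forbidden chores.}
A chore of level $h<g$ costs an agent of level $g$ at least $\delta a_{g-1}/q\ge\delta^3Qa_g/(3e)$.
The ratio of this cost to her WMMS is at least
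\[
\frac{\delta^3Q}{9e}=\frac{\pi^2Q}{9ek^2}>\frac{Q}{3k^2},
\]
so she never receives such a chore.
We have used fewer than $Q^k$ agents.
Give each remaining agent the cost function of level~$1$, which is strictly positive, and a share so small that she can receive no chore.
Adding these agents does not increase any WMMS value.

\emph{Counting prices.}
The expected total price received by the agents of level $g$ is at most $\mu_g\beta(1+2\delta)(U_g-U_{g-1})$.
Since $1-U_{g-1}/U_g\le\delta$ for $g\ge2$,
\[
\frac{k\delta}{2}\le\beta(1+2\delta)e^{\delta-1}\Bigl(p_1+\delta\sum_{g=1}^kp_g\Bigr).
\]
The points $(g-1)\delta+\frac12$ are equally spaced over one period of $p$, so $\sum_gp_g=k/2+2\delta k$.
Also $p_1\le9\delta/4\le k\delta^2$, because $k\delta>\pi$.
Thus the last factor is at most $(1+6\delta)k\delta/2$, and
\[
\beta\ge\frac{e^{1-\delta}}{(1+2\delta)(1+6\delta)}\ge e^{1-9\delta}\ge e-9e\delta\ge e-53k^{-2/3}.\qedhere
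\]
\end{proof}

\section{Truthful Mechanisms}

We first present a simple ordinal mechanism, and then the mechanism that matches Theorem~\ref{thm:lower}.

\subsection{Ordinal Reports}

Suppose that an agent is offered a fractional bundle and may return one unit of mass.
It is in her interest to return the costliest unit, and doing so pays for the rounding error in Lemma~\ref{lem:round}.
Moreover, $k$ agents return mass at most $k$, whose cost to any agent is bounded by Lemma~\ref{lem:cost}(a).
The mechanism $\Halving$, defined in Algorithm~\ref{alg:halving}, passes the returned mass to agents with larger shares.

Represent agent $i$ by the interval $J_i=[S_{i-1},S_i)$, and let $I_t=[2^{-t},2^{-t+1})$ for $t\ge1$.
We write $|I|$ for the length of an interval $I$.
For $i\ge2$, let $t(i)$ be the index with $S_{i-1}\in I_{t(i)}$.
Let $T=t(2)$, the largest of these indices.
Each $I_t$ with $t\le T+1$ has a \emph{pool} $y^t$, which is divided among the agents whose intervals meet $I_t$.

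\begin{algorithm}[htbp]
\caption{$\Halving$ -- A Mechanism for Ordinal Reports}\label{alg:halving}
\begin{algorithmic}[1]
\REQUIRE Shares and a ranking of the chores for each agent.
\ENSURE A lottery over allocations.
\STATE Set $y^1=\one$ and $y^2=\dots=y^{T+1}=0$.
\FOR{$i=n$ down to $1$}
\STATE Offer agent $i$ the bundle $o_i=\sum_{t=1}^{T+1}\frac{|J_i\cap I_t|}{|I_t|}\,y^t$.
\STATE If $i\ge2$, add her costliest unit of $o_i$ to $y^{t(i)+1}$ and let $x_i$ be the rest. If $i=1$, let $x_1=o_1$.
\ENDFOR
\RETURN the lottery obtained from $x$ by Lemma~\ref{lem:round}.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:halving}
For additive costs and arbitrary shares, $\Halving$ is ordinal, truthful in expectation and ex-post $4$-WMMS.
It runs in polynomial time for rational shares.
\end{theorem}

\begin{proof}
If agent $i'$ adds to $y^t$ and agent $i$ draws from it, then $S_{i-1}<2^{-t+1}\le S_{i'-1}$, so $i<i'$.
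Thus every pool is complete before anyone draws from it.
Mass is only moved, never created, so every completed pool lies in $[0,1]^M$.
Every pool is fully distributed, so $x$ is a fractional allocation.
The mechanism is serial: the menu of agent $i\ge2$ is $\{o_i-r:0\le r\le o_i,\ |r|\le1\}$, and that of agent~1 is $\{o_1\}$.
By Lemma~\ref{lem:serial} it is truthful.

We claim that
\begin{equation}\label{eq:pool}
c_i\cdot y^t\le4R_i|I_t|\qquad\text{for all $i$ and $t$.}
\end{equation}
For $t=1$, we have $c_i(M)\le R_i=2R_i|I_1|$.
For $t\ge2$, suppose that $k\ge1$ agents add to $y^t$.
Agent~1 is not among them, so one of them, say $i'$, has $i'-1\ge k$.
Hence $S_k\le S_{i'-1}<2^{-t+2}=4|I_t|$.
As $|y^t|\le k$, Lemma~\ref{lem:cost}(a) gives \eqref{eq:pool}.

It follows that $c_i\cdot o_i\le4R_is_i$.
If agent $i\ge2$ keeps anything, she has returned a full unit, which costs her at least as much as any chore in $x_i$.
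By Lemma~\ref{lem:round}, every outcome has $c_i(X_i)\le c_i\cdot o_i\le4\,\WMMS_i$.

For agent~1, the intervals $I_1,\dots,I_{T+1}$ cover only $[2^{-T-1},1)$, and $2^{-T-1}>s_1/4$ because $s_1\in I_T$.
So \eqref{eq:pool} gives $c_1\cdot o_1\le3R_1s_1$.
Every chore costs her at most $R_1s_1$, and hence $c_1(X_1)\le4\,\WMMS_1$.

Finally, $T=O(\log n)$ because $s_1\ge1/n$.
Each move multiplies the common denominator of the pools by an integer of polynomial length, so the running time is polynomial.
\end{proof}

\subsection{Cardinal Reports}

To reach the ratio $e$, we give the agents more freedom.
Let $z\in[0,1]^M$ record how much of each chore is unallocated.
An agent may take any part of $z$, provided that what she leaves is manageable for the agents still to move.
In its ideal form, the rule is that agent $i$ must leave a vector $z$ with
\[
\sum_{k\ge1}s_{i+k-1}\bigl(e^{z_{(k)}}-1\bigr)\le S_{i-1}.
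\]
This condition involves no costs, which gives truthfulness.
It does not forbid any chore either.
We will show that an agent who minimizes her expected cost avoids, of her own accord, every chore that costs more than $e$ times her WMMS.

To make each choice a linear program, we use a piecewise linear exponential.
Let $L=6n$ and $\gamma=1+1/L$, and let $h:[0,1]\to\mathbb{R}$ interpolate linearly between the values $h(\ell/L)=\gamma^\ell$ for $\ell=0,\dots,L$.
The slope of the $\ell$-th piece is $\gamma^{\ell-1}$.
So $h$ is convex and increasing, $h(0)=1$, and its left derivative $h'$ satisfies
\begin{equation}\label{eq:h}
1+u\le h(u)\le\gamma h'(u)\le\gamma^L<e\qquad\text{for }0<u\le1.
\end{equation}
With $\sigma=1/(2n)$, define for $2\le i\le n+1$
\[
\Psi_i(z)=\sum_{k=1}^m s_{i+k-1}\bigl(h(z_{(k)})-1\bigr)
\qquad\text{and}\qquad
b_i=S_{i-1}+\sigma(1-S_{i-1}).
\]
By the rearrangement inequality, $\Psi_i(z)$ is the maximum of $\sum_js_{i+\pi(j)-1}(h(z_j)-1)$ over all permutations $\pi$ of $M$.
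In particular, by \eqref{eq:h}, raising one coordinate of $z$ by $\theta$ raises $\Psi_i$ by at most $\theta s_ie/\gamma$.
The mechanism $\ExpMenu$ is defined in Algorithm~\ref{alg:exp}.

\begin{algorithm}[htbp]
\caption{$\ExpMenu$ -- A Mechanism for Cardinal Reports}\label{alg:exp}
\begin{algorithmic}[1]
\REQUIRE Shares and reported costs $c_1,\dots,c_n$.
\ENSURE A lottery over allocations.
\STATE Set $z=\one$.
\FOR{$i=n$ down to $2$}
\STATE Choose $x_i$ to minimize $c_i\cdot x_i$ subject to $0\le x_i\le z$ and $\Psi_i(z-x_i)\le b_i$.\label{step:menu}
\STATE Set $z=z-x_i$.
\ENDFOR
\STATE Set $x_1=z$.
\RETURN the lottery obtained from $x$ by Lemma~\ref{lem:round}.
\end{algorithmic}
\end{algorithm}

The menu in Step~\ref{step:menu} is compact and contains $x_i=z$, so the minimum exists.
The key lemma says that agent $i$ can always remove an excess in $\Psi_i$ at cost $\gamma R_i$ per unit.

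\begin{lemma}\label{lem:drain}
Let $2\le i\le n$, $\Delta\ge0$ and $v\in[0,1]^M$ with $\Psi_i(v)\le b_i+\Delta$.
Then there is a vector $v'$ with $0\le v'\le v$, $\Psi_i(v')\le b_i$ and $c_i\cdot(v-v')\le\gamma R_i\Delta$.
\end{lemma}

\begin{proof}
Lower all positive coordinates at unit speed, that is, let $v_j(t)=\max\{v_j-t,0\}$.
Stop at the first time $t^*$ with $\Psi_i(v(t^*))\le b_i$, and put $v'=v(t^*)$.
Such a time exists because $v(1)=0$.
The order of the coordinates never changes, and $\Psi_i(v(t))$ is continuous and piecewise linear in $t$.

Consider a time $t<t^*$ that is not a breakpoint, and let $K$ be the number of positive coordinates of $v(t)$.
By \eqref{eq:h} and $\Psi_i(v(t))>b_i\ge S_{i-1}$,
\begin{align*}
-\gamma\,\frac{d}{dt}\Psi_i(v(t))
&\ge\sum_{k=1}^Ks_{i+k-1}\,h\bigl(v_{(k)}(t)\bigr)\\
&=\Psi_i(v(t))+S_{i-1+K}-S_{i-1}\ \ge\ S_K .
\end{align*}
At the same time, $c_i\cdot(v-v(t))$ grows at a rate equal to the total cost of these $K$ chores, which is at most $R_iS_K$ by Lemma~\ref{lem:cost}(a).
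So the cost incurred is at most $\gamma R_i$ times the decrease in $\Psi_i$, and this decrease is at most $\Delta$.
\end{proof}

We apply the lemma twice, to bound the cost of the chosen bundle and the cost of each chore in it.

\begin{lemma}\label{lem:choice}
If agent $i$ reports truthfully, then, whatever the others report,
\begin{enumerate}
\item[(a)] $c_i\cdot x_i\le e\,\WMMS_i$, and
\item[(b)] $c_{ij}\le e\,\WMMS_i$ whenever $x_{ij}>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $z$ be the unallocated vector when agent $i$ moves.
Then $\Psi_{i+1}(z)\le b_{i+1}$.
For $i<n$ this is the constraint of the previous agent, and for $i=n$ it holds because $\Psi_{n+1}=0$.

Suppose first that $i\ge2$.
Since the shares are nonincreasing,
\[
\Psi_i(z)-\Psi_{i+1}(z)=\sum_{k=1}^m(s_{i+k-1}-s_{i+k})\bigl(h(z_{(k)})-1\bigr)\le(e-1)s_i .
\]
As $b_{i+1}=b_i+(1-\sigma)s_i$, we get $\Psi_i(z)\le b_i+(e-\sigma)s_i$.
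By Lemma~\ref{lem:drain}, her menu contains a bundle of cost at most
\[
\gamma(e-\sigma)s_iR_i\le\Bigl(e+\frac{e}{6n}-\frac1{2n}\Bigr)s_iR_i\le e\,\WMMS_i .
\]
This proves (a).

For (b), let $\theta=x_{ij}>0$, and let her put this amount of chore $j$ back.
The unallocated vector becomes some $v\le z$ with $\Psi_i(v)\le b_i+\theta s_ie/\gamma$.
By Lemma~\ref{lem:drain}, she can restore the constraint by taking a part of $v$ that costs at most $\theta es_iR_i$.
The resulting bundle is in her menu and costs at most $c_i\cdot x_i-\theta c_{ij}+\theta e\,\WMMS_i$.
Since $x_i$ is a cheapest bundle, $c_{ij}\le e\,\WMMS_i$.

It remains to consider agent~1, for whom (b) follows from Lemma~\ref{lem:cost}(a).
Applying Lemma~\ref{lem:cost}(a) to the level sets of $z$, and then using \eqref{eq:h},
\begin{align*}
c_1\cdot z=\int_0^1c_1(\{j:z_j>t\})\,dt
&\le R_1\sum_ks_kz_{(k)}\le R_1\Bigl(s_1+\sum_ks_{k+1}z_{(k)}\Bigr)\\
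&\le R_1\bigl(s_1+\Psi_2(z)\bigr)\le R_1(2s_1+\sigma).
\end{align*}
Since $s_1\ge1/n=2\sigma$, this is at most $\frac52\WMMS_1$.
\end{proof}

\begin{theorem}\label{thm:main}
For additive costs and arbitrary shares, $\ExpMenu$ is truthful in expectation, ex-ante $e$-WMMS and ex-post $2e$-WMMS.
It runs in polynomial time on rational input.
\end{theorem}

\begin{proof}
The mechanism is serial, so it is truthful by Lemma~\ref{lem:serial}.
The two ratios follow from Lemmas~\ref{lem:round} and~\ref{lem:choice}.

For the running time, $\Psi_i(z-x_i)$ is the maximum weight of a matching between chores $j$ and positions $k$, with the nonnegative weights $s_{i+k-1}(h(z_j-x_{ij})-1)$.
Let $h_1,\dots,h_L$ be the affine functions whose maximum is $h$, and put $v=z-x_i$.
By duality for bipartite matching, Step~\ref{step:menu} is the linear program
\[
\begin{array}{lll}
\max & c_i\cdot v\\
\text{s.t.} & p_j+q_k\ge s_{i+k-1}\bigl(h_\ell(v_j)-1\bigr), & 1\le j,k\le m,\ 1\le\ell\le L,\\
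& \sum_jp_j+\sum_kq_k\le b_i,\\
& 0\le v\le z,\quad p,q\ge0 .
\end{array}
\]
We compute an optimal vertex exactly, by a fixed deterministic polynomial-time algorithm.
Earlier choices enter only through the right-hand side $z$.
By Cramer's rule, each move therefore multiplies the common denominator of $z$ by an integer whose length is polynomial in the original input.
So all numbers have polynomial length throughout the $n$ moves.
\end{proof}

\section{Ex-Ante Ratios below $e$}

By Theorem~\ref{thm:lower}, a constant ex-ante ratio below $e$ forces a polynomial ex-post ratio.
We now show that its dependence on $k$ is tight up to constant factors, even for ordinal truthful mechanisms.

\begin{theorem}\label{thm:chain}
For every integer $k\ge1$ there is an ordinal mechanism $\Chain_k$ that, for additive costs and arbitrary shares, is truthful in expectation, ex-ante $(e-\frac15k^{-2/3})$-WMMS and ex-post $160k^{2/3}n^{1/k}$-WMMS.
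\end{theorem}

We divide the agents into at most $k$ classes of comparable shares and route the chores from class to class.
The routing is given by the next lemma, which is proved in the appendix.

\begin{lemma}\label{lem:flow}
Let $1\le K\le k$ and $0=U_0<U_1<\dots<U_K$, and let $\eta=k^{-2/3}/12$.
On the nodes $0,\dots,K$ there is a unit flow from $K$ to $0$, which sends $f_{h,g}\ge0$ from node $h$ to node $g-1$ for $1\le g\le h\le K$, such that
\[
\sum_{h\ge g}f_{h,g}U_h\le e(1-2\eta)(U_g-U_{g-1})\qquad\text{for all }g.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:chain}]
Let $\eta=k^{-2/3}/12$ and $\rho=(n/\eta)^{1/k}\le12n^{1/k}$.
Agents with share at most $\eta s_1/n=s_1\rho^{-k}$ receive nothing.
Group the others by the intervals $(s_1\rho^{-\ell},s_1\rho^{-\ell+1}]$ containing their shares, and number the nonempty classes $1,\dots,K$ from the largest shares down.
Let $\tau_g$ be the largest share in class $g$, and let $U_g$ be the total share of classes $1,\dots,g$.
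Then $K\le k$ and $1\le U_K+\eta s_1\le(1+\eta)U_K$.

\emph{The mechanism.}
Take the flow of Lemma~\ref{lem:flow}, and let $F_h$ be the flow through node $h$.
Put $d_g=\eta U_{g-1}/\tau_g$.
Start with pools $y^K=\one$ and $y^h=0$ for $h<K$, and process the classes in the order $K,\dots,1$.
An agent $i$ of class $g$ is offered
\[
o_i=\phi_i\sum_{h\ge g:\,F_h>0}\frac{f_{h,g}}{F_h}\,y^h,
\qquad\text{where }\phi_i=\frac{s_i}{U_g-U_{g-1}}.
\]
She returns her costliest $\phi_iF_{g-1}d_g$ units of $o_i$ to $y^{g-1}$ and keeps the rest as $x_i$.
Every pool $y^h$ with $h\ge1$ is fully distributed, and $y^0=0$ because $d_1=0$.
So $x$ is a fractional allocation, which we round by Lemma~\ref{lem:round}.
The mechanism is ordinal and serial, and hence truthful.

\emph{The ex-ante ratio.}
Since $\sum_hf_{h,g}=F_{g-1}$, downward induction gives $y^h\le F_h\one$ and $o_i\le\phi_iF_{g-1}\one$.
For $h<K$ we also have $|y^h|\le F_hd_{h+1}$.
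When $F_h>0$, Lemma~\ref{lem:cost}(b) applied to $y^h/F_h$ gives
\[
c_i\cdot y^h\le R_iF_h(U_h+\tau_{h+1}d_{h+1})=(1+\eta)R_iF_hU_h .
\]
The resulting bound also holds for $h=K$, since $c_i(M)\le R_i$.
By Lemma~\ref{lem:flow},
\[
c_i\cdot x_i\le c_i\cdot o_i\le e(1+\eta)(1-2\eta)s_iR_i\le e(1-\eta)\WMMS_i\le\bigl(e-\tfrac15k^{-2/3}\bigr)\WMMS_i .
\]

\emph{The ex-post ratio.}
Suppose that $x_{ij}>0$.
If $g=1$, then $c_{ij}\le R_i\tau_1$.
If $g\ge2$, the returned vector divided by $\phi_iF_{g-1}$ lies in $[0,1]^M$, has mass $d_g$, and contains only chores of cost at least $c_{ij}$.
Lemma~\ref{lem:cost}(b) then gives $c_{ij}d_g\le R_i(U_{g-1}+\tau_gd_g)$.
In both cases,
\[
c_{ij}\le R_i\tau_g(1+1/\eta)\le\rho(1+1/\eta)\WMMS_i\le156k^{2/3}n^{1/k}\,\WMMS_i .
\]
Lemma~\ref{lem:round} completes the proof.
\end{proof}

Let $\alpha_n(\beta)$ be the infimum of all $\alpha$ such that every instance with $n$ agents has a lottery that is ex-ante $\beta$-WMMS and ex-post $\alpha$-WMMS.

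\begin{corollary}\label{cor:threshold}
For all $n$, we have $\alpha_n(e)\le2e$.
For every fixed $0<\epsilon\le1/5$, as $n\to\infty$,
\[
\alpha_n(e-\epsilon)=\Omega\bigl(n^{\epsilon^{3/2}/400}\bigr)
\qquad\text{and}\qquad
\alpha_n(e-\epsilon)=O\bigl(n^{23\epsilon^{3/2}}\bigr),
\]
where the hidden constants depend on $\epsilon$.
Both upper bounds are achieved by mechanisms that are truthful in expectation.
\end{corollary}

\begin{proof}
The first statement follows from Theorem~\ref{thm:main}.
For the lower bound, apply Theorem~\ref{thm:lower} with $k=\lfloor(53/\epsilon)^{3/2}\rfloor+1\le400\epsilon^{-3/2}$ and $Q=\lfloor n^{1/k}\rfloor$.
For the upper bound, apply Theorem~\ref{thm:chain} with $k=\lfloor(5\epsilon)^{-3/2}\rfloor\ge1$, for which $1/k\le2(5\epsilon)^{3/2}\le23\epsilon^{3/2}$.
\end{proof}

\section{Conclusions}

For additive chores and arbitrary public shares, a constant ex-post approximation to WMMS can be obtained by a mechanism that is truthful in expectation, even from rankings alone.
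With cardinal reports, such a mechanism can also attain the ex-ante ratio $e$, which is the best constant compatible with any subpolynomial ex-post guarantee.
We have not determined the best ex-post ratio.
In particular, we leave open whether an $e$-WMMS allocation always exists, and whether truthfulness raises the optimal ex-post constant.

\appendix
\section{Omitted Proofs}

\subsection{Proof of Lemma~\ref{lem:round}}

\begin{proof}
For each agent $i$, list the mass of $x_i$ from her costliest chore to her cheapest, and cut it into consecutive slots of mass $1$. The last slot may be smaller.
This gives a fractional matching between chores and slots that covers every chore.
The bipartite matching polytope is integral, so this fractional matching can be written in polynomial time as a convex combination of matchings that cover every chore and use only edges of its support.
Draw one of them with the corresponding probability, and give each chore to the owner of its slot.
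The marginal probabilities are $x_{ij}$.

The chore matched to the first slot of agent $i$ costs at most $\max\{c_{ij}:x_{ij}>0\}$.
The chore matched to any later slot costs at most the fractional cost of the preceding slot, which is full.
These later chores therefore cost at most $c_i\cdot x_i$ in total.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sine}}

\begin{proof}
We have $|p'|\le2\sqrt{\delta p}$ and $p''\le2\delta$.
Let $p_0=p(v+\frac12)$.
Integrating the Taylor bound at $v+\frac12$ gives
\[
\int_v^{v+y}p(u)\,du\le p_0y+\sqrt{\delta p_0}\;y|y-1|+\delta\Bigl(\frac{y^3}{3}-\frac{y^2}{2}+\frac y4\Bigr).
\]
By the AM--GM inequality, the middle term is at most $p_0(y-1)^2/e+e\delta y^2/4$.
The function $(e^u-1-u)/u^2$ is increasing and equals $1/e$ at $u=-1$, so $y+(y-1)^2/e\le e^{y-1}$ for $y\ge0$.
This bounds the coefficient of $p_0$.
Since $y^j\le j^je^{y-j}$ for $j=1,2,3$, the coefficient of $\delta$ is
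\[
\frac{y^3}{3}+\frac{e-2}{4}y^2+\frac y4\le\Bigl(\frac{9}{e^2}+\frac{e-2}{e}+\frac14\Bigr)e^{y-1}\le2e^{y-1}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:flow}}

\begin{proof}
Represent the unit of flow as a queue of points $\xi\in[0,1]$, all initially at node $K$.
Let $D(\xi)=U_h$ if point $\xi$ is at node $h$.
In step $g=K,\dots,1$ we move some points to node $g-1$, and $f_{h,g}$ is the measure of those that come from node $h$.
We must ensure that the integral of $D$ over the points moved in step $g$ is at most $e(1-2\eta)(U_g-U_{g-1})$, and that step~1 moves all points.

Let $u=k^{-1/3}$, so that $\eta=u^2/12$, and let $Y_g=(K-g)u^4\le u$.
We show that, just before step $g$,
\begin{equation}\label{eq:energy}
E:=2\int_0^1D(\xi)^2e^{-2\xi}\,d\xi\le(2+Y_g)U_g^2 .
\end{equation}
For $g=K$ this holds because $E\le U_K^2$.

Consider a step $g\ge2$, and scale so that $U_g=1$.
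Write $\omega=U_{g-1}=1-\delta$ and $b=(1-2\eta)\delta$.
If $\int_0^1D\le eb$, move all points. The new value $E'$ is then at most $\omega^2$, as required.
Otherwise choose $F\in(0,1)$ with $\int_{1-F}^1D=eb$.
Move the points of $[1-F,1]$ and place them at the other end of the queue.
The new function equals $\omega$ for $\xi<F$ and $D(\xi-F)$ for $\xi\ge F$.
Let $\theta=1-e^{-2F}$.
As $\int_{1-F}^1e^{2\xi}\,d\xi=e^2\theta/2$, the Cauchy--Schwarz inequality gives $2\int_{1-F}^1D^2e^{-2\xi}\,d\xi\ge4b^2/\theta$.
Hence
\begin{equation}\label{eq:step}
E'-\omega^2\le(1-\theta)\bigl(E-\omega^2-4b^2/\theta\bigr).
\end{equation}

Define $x\ge0$ by $(1+x)^2=1+Y_{g-1}$, so that $x\le u/2\le1/2$.
Put $P=\omega(1+x)+2b=P_0-4\eta\delta$, where $P_0=1+\delta+\omega x\le2$.
Then $P^2\ge P_0^2-16\eta\delta$, and so
\begin{align*}
P^2+\omega^2-2
&\ge2\delta^2+2(1-\delta^2)x+\omega^2x^2-16\eta\delta\\
&\ge Y_{g-1}+\delta^2-2\delta(x^2+8\eta)\\
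&\ge Y_{g-1}-(x^2+8\eta)^2\ \ge\ Y_{g-1}-u^4=Y_g .
\end{align*}
The second inequality uses $\omega^2\ge1-2\delta$ and $x\le1/2$.
The last uses $x^2+8\eta\le(\frac14+\frac23)u^2$.
Thus \eqref{eq:energy} gives $E-\omega^2\le P^2$.
By \eqref{eq:step} and the AM--GM inequality,
\[
E'-\omega^2\le P^2+4b^2-\theta P^2-\frac{4b^2}{\theta}\le(P-2b)^2=(1+Y_{g-1})\,\omega^2 .
\]
This is \eqref{eq:energy} for $g-1$.

Just before step~1 we have $E\le3U_1^2$.
By the Cauchy--Schwarz inequality,
\[
\int_0^1D\le\sqrt{\tfrac34(e^2-1)}\;U_1<2.2\,U_1<\tfrac56e\,U_1\le e(1-2\eta)U_1 .
\]
So step~1 can move all points to node $0$.
\end{proof}

\end{document}
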